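# The discoverable set – limits of power in the selection of independent groups of predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group SLOPE controls the group false discovery rate (gFDR) when groups of predictors are orthogonal. We ask which groups can be discovered by any method when the irrelevant groups have known distributions and are independent of each other and of the remaining data. We define the *evidence* of a set of groups as the prior probability that all its members are relevant, times its marginal likelihood. For any prior on at most $k$ relevant groups and any response model with densities, the best number of true discoveries in a list of length $O(k)$ is the size of the relevant subset with the largest evidence. This holds in finite samples, for every $\Delta>0$, up to a factor $e^{\pm\Delta}$ per group in the evidence and an error of $O(k/\Delta)$ groups. The limit is attained by an exponential-time sampler, which controls gFDR even when its prior and likelihood are wrong.

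We evaluate the limit in sparse regression with arbitrary unknown effects and bounded signal-to-noise ratio. Here $k$ and the logarithmic sparsity $L$ diverge, and the sample size is at most $kL^{2-\delta_0}$ for some $\delta_0>0$. We treat groups of bounded size with arbitrary standardized distributions, in linear or logistic models, and Gaussian groups of arbitrary unequal sizes, in the linear model. For Gaussian groups of a common size $l$, a nearly linear-time procedure controls gFDR and asymptotically needs at most $1+2\sqrt{L/l}+2L/l$ times the optimal number of observations.

## 1 Introduction

Let the columns of a design matrix with $n$ rows be divided into groups $X_1,\dots,X_m$ of sizes $l_1,\dots,l_m$, and let

$$y=\sum_{i=1}^m X_i\beta_i+\sigma z,\qquad z\sim\mathcal N(0,\mathbf I_n).\tag{1.1}$$

A group may contain the dummy variables of one genetic marker, or all markers of one gene. The aim is to find as much as possible of $S=\{i:\beta_i\ne0\}$, a set of size $k$, while keeping the proportion of false discoveries small.

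SLOPE [7] brings the Benjamini–Hochberg thresholds [6] into a convex penalty. Brzyski, Gossmann, Su and Bogdan [9] extended it to groups and proved gFDR control when the groups are orthogonal. Their applications involve groups that are only stochastically independent. They asked for the precise sparsity limits in that setting, for non-Gaussian designs, and for a version that uses a prior on the placement of signals. For single Gaussian predictors, Kos and Bogdan [13] proved that SLOPE with inflated thresholds is consistent when $k^2\log m=o(n)$ and the signals are strong. Model-X knockoffs [11] give finite-sample control whenever the distribution of the design is known.

These results do not say how much can be discovered. Sharp answers exist in sequence models [1, 10]. For regression with $n$ proportional to $m$, Ahn, Lin and Mei [3] construct a valid procedure and conjecture that it is nearly optimal.

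For sparse regression the closest results come from information theory. Scarlett and Cevher [19] bound partial recovery in general models through information densities, but their upper and lower bounds differ in general. Reeves, Xu and Zadik [18] find an all-or-nothing threshold for Gaussian designs with known equal coefficients, high signal-to-noise ratio and $k$ below $\sqrt m$. Luneau, Barbier and Macris [15] find the optimal estimation error for Gaussian designs with a known discrete prior and $k$ above $m^{8/9}$. In a different setting, Lee, Pernice, Rajaraman and Zadik [14] determine how much of a subgraph planted in a random graph can be recovered.

In this article we give one rule that describes the discoverable groups for any distribution of the predictors, any response and any prior on the placement of signals. The relevant groups that can be found are, essentially, the subset of $S$ with the largest evidence. We attain this limit with a procedure whose gFDR control does not depend on its working model. We then derive explicit limits for qualitative predictors, rare variants and Gaussian groups of different sizes, and show that they are reached without knowing $k$, $\sigma$ or the effects. Finally, we give a fast algorithm for Gaussian groups of equal size, which is optimal when that size is much larger than $\log(m/k)$. The explicit results are asymptotic and require bounded signal-to-noise ratio and condition (A) of Section 2.4.

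## 2 The discoverable set

### 2.1 Formulation of the problem

Each group $X_i$ takes values in a measurable space with a known probability measure $\mu_i$. In (1.1), $X_i$ is the whole $n\times l_i$ matrix. The response takes values in a space with a $\sigma$-finite measure $\nu$. For $T\subset[m]=\{1,\dots,m\}$ write $X_T=(X_i)_{i\in T}$ and $\mu_T=\bigotimes_{i\in T}\mu_i$. Unmarked integrals are taken with respect to $\mu_{[m]}\otimes\nu$, and $0/0=0$.

**Definition 2.1.** A *model* is a joint distribution $P$ of a set $S\subset[m]$ and the data $(X,y)$ such that, given $(S,X_S,y)$, the groups $X_i$, $i\notin S$, are independent with distributions $\mu_i$. It *has densities* if, for each $T$, the measure $P(S=T,(X_T,y)\in\cdot\,)$ has a density $f_T$ with respect to $\mu_T\otimes\nu$.

The set $S$ may be deterministic. Any regression with independent groups is a model, whatever the link, noise, interactions and dependence inside groups. For a possibly randomized selection $\widehat S$ we put, as in [9],

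$$Rg=|\widehat S|,\qquad Vg=|\widehat S\setminus S|,\qquad gFDR=\mathbb E\left[\frac{Vg}{\max\{Rg,1\}}\right].$$

For $T\subset S'$ let $f_{S'\to T}=\int f_{S'}\,d\mu_{S'\setminus T}$.

**Definition 2.2.** The *evidence* of $T$ is

$$w(T)=\sum_{S'\supset T}f_{S'\to T}(X_T,y).$$

For $\Delta\in\mathbb R$, let $A_\Delta$ maximize $\log w(T)-\Delta|T|$ over $T\subset S$, with ties broken by a fixed rule.

In regression with independent groups, $w(T)=P(T\subset S)\,p(y\mid X_T,\,T\subset S)$. Thus all groups outside $T$ are treated as noise. For nonnegative $\psi$ we have

$$\mathbb E\big[\mathbf 1_{\{T\subset S\}}\psi(X_T,y)\big]=\int w(T)\psi,\qquad \sum_T\int w(T)=\mathbb E\,2^{|S|}.\tag{2.1}$$

In particular, almost surely $0<w(T)<\infty$ for all $T\subset S$.

### 2.2 The evidence sampler and control of gFDR

The statistician chooses a *working model* $Q$ with densities $f_T^Q$.

> **Procedure 1** (evidence sampler)
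>
> **input:** $q\in(0,1)$, the data and $Q$.
>
> 1. Put $\alpha=q/(1+q)$ and $\kappa_s(d)=d!\,(\alpha/s)^d$ for $0\le d\le s$, with $\kappa_0(0)=1$.
> 2. For $D\subset[m]$ compute $v(D)=\sum_{S'\supset D}\kappa_{|S'|}(|D|)\,f^Q_{S'\to D}(X_D,y)$. Put $Z=\sum_Dv(D)$.
> 3. Select $D$ with probability $v(D)/Z$. If $Z$ is $0$ or $\infty$, select nothing.

Suppose that $Q$ places $k$ signals uniformly. Then $v(D)$ is a marginal likelihood with logarithmic penalty $\sum_{r\le|D|}\log\frac m{\alpha r}+O(k)$. This is the type of penalty studied in [2] that motivates SLOPE.

**Theorem 2.3** (gFDR control). *For every model $P$ and every working model $Q$, Procedure 1 satisfies $gFDR\le q$.*

*Proof.* Condition on $S$. For $j\in[m]$ define

$$Z_j=\sum_{D\not\ni j}v(D),\qquad F_j=\sum_{D\not\ni j}\frac{v(D\cup\{j\})}{|D|+1},\qquad \overline F_j=\int F_j\,d\mu_j.$$

Integrating over $X_j$ turns $f^Q_{S'\to D\cup\{j\}}$ into $f^Q_{S'\to D}$. For $d<s$ we have

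$$\kappa_s(d+1)\le\alpha\kappa_s(d),\qquad (s-d)\frac{\kappa_s(d+1)}{d+1}\le\alpha\kappa_s(d).$$

These inequalities give, respectively,

$$\int Z\,d\mu_j\le(1+\alpha)Z_j,\qquad \sum_{j=1}^m\overline F_j\le\alpha Z.\tag{2.2}$$

Fix $j\notin S$ and condition on all data except $X_j$, which then has distribution $\mu_j$. If $Z_j$ is $0$ or $\infty$, almost surely nothing is selected. Otherwise, (2.2) and Jensen's inequality bound the contribution of $j$ to gFDR by

$$\int\frac{F_j}Z\,d\mu_j\le\frac{\overline F_j}{Z_j}\le\frac{(1+\alpha)\overline F_j}{\int Z\,d\mu_j}\le(1+\alpha)\int\frac{\overline F_j}Z\,d\mu_j.$$

Take expectations and sum over $j\notin S$. By (2.2), $gFDR\le\alpha(1+\alpha)\le q$. ∎

The guarantee holds for each fixed placement of the signals. A wrong prior can therefore cost only power.

### 2.3 The limits of power

A selection with $Vg\le(1-\varepsilon)Rg$ contains at most $|S|/\varepsilon$ groups. We therefore compare the sampler with all procedures that return lists of length $O(k)$. Some such restriction is needed, since selecting everything with probability $q$ also controls gFDR.

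**Theorem 2.4** (limits of power). *Let $P$ be a model with densities and $|S|\le k$ almost surely, where $k\ge1$. Let $\Delta>0$.*

*(i) For every procedure, including one that knows $P$, and all $M\ge1$ and $t>0$,*

$$P\Big(|\widehat S|\le Mk,\ \ \big|(\widehat S\cap S)\setminus A_{-\Delta}\big|\ge t\Big)\le(4\sqrt M)^k\,e^{-\Delta t/4}.$$

*(ii) Let $\gamma\ge0$ and $\Gamma=\gamma+k(7+\log\frac1q)$. With probability at least $1-2e^{-k}-P(f_S>e^\gamma f^Q_S)$, the output of Procedure 1 satisfies*

$$\log w(\widehat S\cap S)\ge\max_{T\subset S}\log w(T)-\Gamma\qquad\text{and}\qquad|\widehat S\cap S|\ge|A_\Delta|-\Gamma/\Delta.$$

With $Q=P$ and $\gamma=0$, the best number of true discoveries lies between $|A_\Delta|$ and $|A_{-\Delta}|$, up to $O(k/\Delta)$. The shift has a simple meaning. Hiding each group at random among $N-1$ independent draws from $\mu_i$ multiplies $w(T)$ by $N^{-|T|}$. So the two bounds differ by a constant factor in the number of candidates. Part (ii) also bounds the cost of not knowing $P$ by the log-likelihood ratio $\gamma$.

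The proof of (i) builds on the planting argument that Mossel, Niles-Weed, Sun and Zadik [16] gave for the spread lemma of [4]; see also [14]. Here the likelihood is arbitrary, and the set on which we condition depends on the data.

*Proof of (i).* By conditioning on the randomization, we may take the procedure to be deterministic. We may also take $t$ to be an integer with $t\le k$. Put $g_B=\sum_{S'\supset B}f_{S'}$, the density of all the data on the event $B\subset S$. Define

$$\xi_1=\sum_{S'}\frac{f_{S'}}{w(S\cap S')},\qquad \xi_2=\sum_{B\subset S}\frac{w(B)}{g_B}.$$

If $S'\cap S''=T$, the groups in $S'\setminus T$ and $S''\setminus T$ can be integrated out separately. Hence

$$\mathbb E\xi_1=\sum_T\sum_{S'\cap S''=T}\int\frac{f_{S'\to T}f_{S''\to T}}{w(T)}\le\sum_T\int w(T)\le2^k.$$

Also $\mathbb E\xi_2\le\sum_B\int w(B)\le2^k$.

Write $A=A_{-\Delta}$ and let $\Omega$ be the event in (i). On $\Omega$, let $U_*$ consist of the first $t$ elements of $(\widehat S\cap S)\setminus A$. Let $h_{B,U}$ be the density of the data on $\Omega\cap\{A=B,U_*=U\}$. At each data point it is a sum of $f_{S'}$ over certain sets $S'\supset B\cup U$. Given the data, at most $(Mk)^t/t!\le(eM)^k$ sets $U$ are possible. Since $\sum_B\int g_B\le2^k$, the Cauchy–Schwarz inequality gives

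$$P(\Omega)^2\le(2eM)^k\sum_{B,U}\int\frac{h_{B,U}^2}{g_B}=(2eM)^k\,\mathbb E\left[\mathbf 1_\Omega\frac{h_{A,U_*}}{g_A}\right].\tag{2.3}$$

On $\Omega$, each $S'$ contributing to $h_{A,U_*}$ satisfies $S\cap S'\supset A\cup U_*$. The maximality of $A$ then gives $w(S\cap S')\le e^{-\Delta t}w(A)$. Therefore $h_{A,U_*}\le e^{-\Delta t}w(A)\xi_1$, and

$$\frac{h_{A,U_*}}{g_A}\le\min\{1,e^{-\Delta t}\xi_1\xi_2\}\le e^{-\Delta t/2}\sqrt{\xi_1\xi_2}.$$

The last expression has expectation at most $2^ke^{-\Delta t/2}$. Substituting in (2.3) proves (i), because $2\sqrt e<4$. ∎

*Proof of (ii).* We have

$$\sum_T\int v(T)=\mathbb E_Q\sum_d\binom{|S|}d\kappa_{|S|}(d)\le\sum_d\alpha^d\le2,\tag{2.4}$$

so $Z<\infty$ almost surely. Moreover,

$$\sum_b\binom{s-d}b\kappa_s(d+b)\le\kappa_s(d)\sum_b\binom{d+b}b\alpha^b\le2^{d+1}\kappa_s(d).$$

Integrating out the irrelevant groups therefore gives, for $T\subset S$,

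$$\mathbb E\Big[\sum_{D:\,D\cap S=T}v(D)\ \Big|\ S,X_S,y\Big]\le2^{k+1}v(T).$$

Together with (2.1) and (2.4), this yields

$$\mathbb E\frac Z{w(\widehat S\cap S)}=\mathbb E\sum_D\frac{v(D)}{w(D\cap S)}\le2^{k+2}.$$

Thus $w(\widehat S\cap S)\ge2^{-k-2}e^{-k}Z$, except with probability $e^{-k}$.

To bound $Z$ from below, put $w^Q(T)=\sum_{S'\supset T,\,|S'|\le k}f^Q_{S'\to T}$. Since $\kappa_s(d)\ge(\alpha/e)^s$, we have $Z\ge(\alpha/e)^kw^Q(T)$ for every $T$. With $\delta=e^{-\gamma}(2e)^{-k}$,

$$P\big(f_S\le e^\gamma f_S^Q,\ w^Q(T)<\delta w(T)\text{ for some }T\subset S\big)\le e^\gamma\sum_T\int w^Q(T)\mathbf 1_{\{w^Q(T)<\delta w(T)\}}\le e^{-k}.$$

Combining these bounds and using $\alpha\ge q/2$ proves the first inequality. The second follows by comparing $\widehat S\cap S$ with $A_\Delta$ in Definition 2.2. ∎

### 2.4 Sparse regression with unknown effects

We now consider sequences of regression problems with independent groups and $|S|=k$. The groups are divided into known *classes*, and groups in the same class have the same distribution. Classes may record size, allele frequency or annotation. For $j\in S$ in class $\mathcal C$ put

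$$L_j=\log\frac{|\mathcal C|}{|\mathcal C\cap S|},\qquad L=\min_{j\in S}L_j,\qquad L(T)=\sum_{j\in T}L_j.$$

With one class, $L=\log(m/k)$. We assume the following.

**(A)** $k\to\infty$, $L\to\infty$, the number of classes is $O(k)$, and $n\le kL^{2-\delta_0}$ for a fixed $\delta_0\in(0,1)$.

This includes the critical order $n\asymp kL$ and allows any rate of growth of $L$. Throughout, $c$ and $C$ denote positive constants that do not change along the sequence.

The rows of each $X_i$ will be i.i.d., centered and with identity covariance. Then $\theta_j=\|\beta_j\|^2$ is the variance explained by group $j$, and we write $\theta(T)=\sum_{j\in T}\theta_j$.

The *standard working model* draws the number $s$ of relevant groups with probability proportional to $2^{-s}$. It draws their counts in the classes uniformly among feasible vectors, and then draws their positions uniformly. Each scalar parameter equals $N/\sqrt n$, where the integers $N$ are independent with probabilities proportional to $(1+|N|)^{-2}$, restricted to $N\ge1$ for $\sigma$. In Section 2.5 the parameters are the coefficients, the intercept and $\sigma$. In Section 2.6 they are the lengths $\|\beta_i\|\ge0$ and $\sigma$, and the directions are uniform. This model does not depend on any unknown quantity.

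**Definition 2.5.** A family $A(n')\subset S$, indexed by real $n'>0$, is the *discoverable set* if, for all fixed $q,\varepsilon\in(0,1)$:

(a) Procedure 1 with the standard working model misses $o_P(k)$ groups of $A((1-\varepsilon)n)$.

(b) For every sequence of procedures,

$$P\Big(Vg\le(1-\varepsilon)Rg,\ \ \big|(\widehat S\cap S)\setminus A((1+\varepsilon)n)\big|\ge\varepsilon k\Big)\to0.$$

In (a) the coefficients are fixed. In (b) they are permuted uniformly within classes, and in Section 2.6 each $\beta_j$ is also rotated uniformly. The procedures in (b) may know everything except these permutations and rotations. For procedures that respect these symmetries, (b) holds for fixed coefficients too.

### 2.5 Qualitative predictors and rare variants

Let $(x_1,\dots,x_m,Y)$ denote one observation, and let $\eta=\beta_0+\sum_jx_j^{\mathsf T}\beta_j$. Write $J(T)$ for the mutual information between $x_T$ and $Y$.

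**Theorem 2.6** (groups of bounded size). *Assume (A), $\max_il_i\le C$ and $\beta_0^2+\theta(S)\le C$. Suppose that, given the predictors, $Y$ is either $\mathcal N(\eta,\sigma^2)$ with $c\le\sigma\le C$, or Bernoulli with log-odds $\eta$. Then the discoverable set is*

$$A(n)\in\operatorname*{arg\,max}_{T\subset S}\big\{nJ(T)-L(T)\big\}.$$

The proof is in Appendices A and B. Beyond standardization, the distributions of the predictors are arbitrary and may change with $n$. In particular, a qualitative predictor may have arbitrarily rare levels.

**Corollary 2.7** (common variants). *In the linear case of Theorem 2.6, suppose that there is one class, $\operatorname{Var}Y=1$, $\mathbb E\|x_j\|^3\le C$, $\max_j\theta_j\to0$ and $n=O(kL)$. Order the effects as $\theta_{(1)}\ge\dots\ge\theta_{(k)}$. The discoverable set consists of the $r$ strongest groups, where $r$ maximizes*

$$-\frac n2\log\big(1-\theta_{(1)}-\dots-\theta_{(r)}\big)-r\log\frac mk,\qquad 0\le r\le k.$$

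This has the form found in [15] for Gaussian designs with a known discrete prior and $k$ above $m^{8/9}$.

Rare variants behave differently. Suppose that every marker has a risk genotype of frequency $\lambda/k$, that each relevant one adds $b\ne0$ to the trait, and that $\sigma=1$, with $\lambda$ and $b$ fixed. Then $J(T)$ is a convex function of $|T|$, by symmetry and the supermodularity shown in Appendix B. So $A(n)$ jumps from $\emptyset$ to $S$ at $n=kL/J(S)$.

Here $J(S)$ tends to the mutual information between $N\sim\mathrm{Poisson}(\lambda)$ and $bN+\mathcal N(0,1)$. This is at most the entropy of $N$, whatever $b$ is. Common variants explaining the same variance would give $\frac12\log(1+b^2\lambda)$. Explained variance can therefore understate the required sample size by an arbitrarily large factor.

### 2.6 The impact of group sizes

For larger groups, the cost of learning the direction of $\beta_j$ matters. Define

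$$\varphi_l(x)=\tfrac12\big\{x-l\log(1+x/l)\big\},\qquad x\ge0.$$

This function is increasing and convex, vanishes at zero, and gives the Chernoff bound $P(\chi^2_l>l+x)\le e^{-\varphi_l(x)}$.

**Theorem 2.8** (Gaussian groups of arbitrary sizes). *Assume (A) and model (1.1) with independent $\mathcal N(0,1)$ design entries, $\sigma^2+\theta(S)=1$ and $\sigma\ge c$. Let $u_n$ maximize*

$$\Psi_n(u)=\sum_{j\in S}\big(\varphi_{l_j}(u\theta_j)-L_j\big)_+-\varphi_n(u-n)\qquad\text{over }u\ge n.$$

*Then the discoverable set is $A(n)=\{j\in S:\varphi_{l_j}(u_n\theta_j)>L_j\}$.*

The proof is in Appendices A and C. The number $u_n$ is an effective sample size, which grows as the discovered groups explain more of the variance.

Let $a_j$ solve $\varphi_{l_j}(a_j)=L_j$. Elementary bounds on $\varphi_l$ give

$$2\max\big\{L_j,\sqrt{l_jL_j}\big\}\le a_j\le2\sqrt{l_jL_j}+2L_j.\tag{2.5}$$

Groups become discoverable in decreasing order of $\theta_j/a_j$. By comparison, the weights $\sqrt{l_j}$ used in [9] rank groups roughly by $\theta_j/l_j$. At the optimum, size has no first-order effect while $l_j=o(L_j)$, and the required effect grows like $\sqrt{l_j}$ once $l_j\gg L_j$.

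### 2.7 Numerical algorithm

Direct evaluation of Procedure 1 takes exponential time. We now give a fast procedure for Gaussian groups of a common size $l$. It combines message passing with James–Stein shrinkage [12] and the Benjamini–Hochberg rule for e-values [22]. Let $a_0$ solve $\varphi_l(a_0)=\max\{\log(m/n),1\}$.

> **Procedure 2** (fast selection of Gaussian groups)
>
> **for** $t=2,\dots,\lceil\log n\rceil$, assign the groups independently and uniformly to $t$ folds. For each fold:
>
> 1. Use only the groups outside the fold. Start from $b^0=0$ and $r^0=y$. For $s=0,\dots,t-1$ put $\tau_s=\|r^s\|/\sqrt n$ and
> $$\zeta_i=\frac{nb_i^s+X_i^{\mathsf T}r^s}{\sqrt n\,\tau_s},\qquad \omega_i=\Big(1-\frac l{\|\zeta_i\|^2}\Big)\mathbf 1_{\{\|\zeta_i\|^2>(1+1/t)(l+a_0)\}},$$
> $$b_i^{s+1}=\frac{\tau_s\omega_i\zeta_i}{\sqrt n},\qquad r^{s+1}=y-Xb^{s+1}+\frac ln\Big(\sum_i\omega_i\Big)r^s.$$
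> 2. For $i$ in the fold, let $p_{it}$ be the upper $\chi_l^2$ tail probability of $\|X_i^{\mathsf T}r^t\|^2/\|r^t\|^2$. Put $p_{it}=1$ if a residual vanishes.
>
> **end for**
>
> Put $\mathcal E_i=\sum_t2/\{t(t-1)\,p_{it}(2-\log p_{it})^2\}$. Let $R$ be the largest $r$ such that at least $r$ groups have $\mathcal E_i\ge m/(qr)$. Select the groups with $\mathcal E_i\ge m/(qR)$, or nothing if there is no such $r$.

The procedure uses $O(\log^3n)$ matrix–vector products with $X$ and $X^{\mathsf T}$. To describe its power, let $\varphi_l(a)=L$ and define

$$N(u)=u-\sum_{i:\,u\theta_i>a}\frac{(u\theta_i)^2}{l+u\theta_i},\qquad n_j=\sup_{0<u\le a/\theta_j}N(u),\qquad A^{\rm fast}(n)=\{j\in S:n_j\le n\}.$$

**Theorem 2.9.** *Procedure 2 has $gFDR\le q$ in every model in which each $\mu_i$ is the standard Gaussian law on $n\times l$ matrices. Under the assumptions of Theorem 2.8 with one class, it misses $o_P(k)$ groups of $A^{\rm fast}((1-\varepsilon)n)$ for each fixed $\varepsilon\in(0,1)$. Moreover,*

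$$A(n')\subset A^{\rm fast}\big((1+a/l)\,n'\big)\qquad\text{for all }n'>0.$$

The proof is in Appendix D. By (2.5), speed costs a factor of at most $1+2\sqrt{L/l}+2L/l$ in sample size, for every configuration of effects. If $L=o(l)$, Procedure 2 therefore attains the limit of Theorem 2.8.

For example, take $\theta_j=h/k$ with fixed $h\in(0,1)$, and $l=\lceil L^2\rceil$. Both thresholds are asymptotic to $2k\sqrt{lL}/h$, far below the number $kl$ of coefficients in the relevant groups. A similar saving was found, up to constants, for repeated measurements in [17].

## 3 Discussion

Under the independence assumed in Definition 2.1, the limit of power is determined by the evidence of subsets of $S$. The realized values of the irrelevant groups do not enter it. For a new design or response, one only needs to estimate a marginal likelihood. Theorems 2.6 and 2.8 are two such calculations.

The upper bounds apply to all procedures, including group SLOPE with any weights and any knockoff statistic. We have not shown that group SLOPE attains them. We also do not prove that the gap between Procedures 1 and 2 is unavoidable for polynomial-time methods when $l=O(L)$.

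The asymptotic errors decay only like a power of $1/L$, and we have not studied their size by simulation. Dependence inside a group is unrestricted in Theorems 2.3 and 2.4, but the irrelevant groups must be independent. Relaxing this to the local dependence of neighboring markers is the main question left open.

## Appendix A. From evidence to the discoverable set

Let $P$ be the randomized model of Definition 2.5(b), and put $\pi(T)=P(T\subset S)$. For $T\subset S$, let $p_T$ be the density of $y$ given $X_T$ and the permutation. In Section 2.6 the directions are averaged out in $p_T$. "With high probability" means with probability tending to one.

**Lemma A.1.** *Under the assumptions of Theorem 2.6 or 2.8, with high probability,*

$$\log(f_S/f^Q_S)\le Ck\log L,\qquad \max_{T\subset S}\big|\log w(T)-\log p_T+L(T)\big|\le Ck\log L.$$

*Proof.* Let $p_T^Q$ be the density of $y$ given $X_T$ and $S$ under $Q$. It is the same for all $S\supset T$ with the true class counts.

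Round the $O(k)$ scalar parameters to multiples of $n^{-1/2}$, rounding $\sigma$ upward. The Kullback–Leibler divergence from the true to the rounded model is at most $Cn$ times the squared rounding error, hence $O(k)$. In Section 2.6 this follows by coupling the directions. Since the positive part of a log-likelihood ratio has mean at most the divergence plus one, that ratio is at most $k\log L$ with high probability.

The rounded integers satisfy $\sum N^2=O(n+k)$. By concavity of the logarithm, their prior probability is at least $\exp\{-Ck\log(2+n/k)\}$. Thus $p_S\le e^\gamma p_S^Q$ with high probability, for some $\gamma=Ck\log L$.

We claim that, with high probability, for all $T\subset S$,

$$w(T)\le e^{2k}\pi(T)p_T,\qquad p_T\le e^{\gamma+2k}p_T^Q,\qquad \pi(T)p_T^Q\le e^{2k}w(T).\tag{A.1}$$

Given the permutation, $w(T)/(\pi(T)p_T)$ has mean at most one. Markov's inequality and a union bound over $2^k$ sets give the first inequality. For the second, the probability that it fails for a given $T$ while $p_S\le e^\gamma p_S^Q$ is at most

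$$e^\gamma\int p_T^Q\,\mathbf 1_{\{p_T^Q<e^{-\gamma-2k}p_T\}}\le e^{-2k}.$$

For the third, (2.1) gives $\mathbb E\sum_{T\subset S}\pi(T)p_T^Q/w(T)\le\sum_T\pi(T)=2^k$.

Sampling without replacement in each class gives $e^{-k-L(T)}\le\pi(T)\le e^{-L(T)}$. With (A.1), this proves the second assertion. There are at most $2^{O(k)}$ vectors of class counts with sum $k$, so $Q$ gives the set $S$ probability at least $e^{-Ck}\pi(S)$. Since $f_S=w(S)$, the first assertion also follows. ∎

**Lemma A.2.** *Under the same assumptions, let $I_{n'}$, $n'>0$, be supermodular functions on the subsets of $S$. Suppose that $\{I_{n'}(T')-I_{n'}(T)\}/n'$ is nondecreasing in $n'$ whenever $T\subset T'$, and that*

$$\max_{T\subset S}\big|\log(p_T/p_\emptyset)-I_n(T)\big|=o_P(kL).\tag{A.2}$$

*Then any family of maximizers $A(n')$ of $I_{n'}(T)-L(T)$ is the discoverable set.*

*Proof.* Put $A^\pm=A((1\pm\varepsilon)n)$ and $G(T)=I_n(T)-L(T)$. Supermodularity, monotonicity in $n'$ and the maximality of $A^\pm$ give

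$$I_n(T)-I_n(T\cap A^+)\le I_n(T\cup A^+)-I_n(A^+)\le\frac{L(T\setminus A^+)}{1+\varepsilon},$$

$$I_n(T\cup A^-)-I_n(T)\ge I_n(A^-)-I_n(T\cap A^-)\ge\frac{L(A^-\setminus T)}{1-\varepsilon}.$$

Consequently,

$$G(T\cap A^+)-G(T)\ge\tfrac\varepsilon2L\,|T\setminus A^+|,\qquad G(T\cup A^-)-G(T)\ge\varepsilon L\,|A^-\setminus T|.\tag{A.3}$$

By Lemma A.1 and (A.2), $\log w(T)=\log p_\emptyset+G(T)+o_P(kL)$ uniformly in $T$. By Theorem 2.4(ii), $\widehat S\cap S$ maximizes $G$ up to $o_P(kL)$. The second inequality in (A.3) gives $|A^-\setminus\widehat S|=o_P(k)$. The sampler respects the permutations and rotations, so this also holds for fixed coefficients. This proves (a).

For (b), take $\Delta=\varepsilon L/4$. Comparing $A_{-\Delta}$ with $A_{-\Delta}\cap A^+$ and using (A.3) gives $|A_{-\Delta}\setminus A^+|=o_P(k)$. Apply Theorem 2.4(i) with $M=1/\varepsilon$ and $t=\varepsilon k/2$. Its bound is $(4/\sqrt\varepsilon)^ke^{-\varepsilon^2kL/32}\to0$. ∎

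## Appendix B. Groups of bounded size

*Proof of Theorem 2.6.* Take $I_n=nJ$ in Lemma A.2. By independence, $J(T\cup\{j\})-J(T)$ is the mutual information between $x_j$ and $(Y,x_T)$, for $j\notin T$. It increases with $T$, so $J$ is supermodular.

The variable $\log(p_T/p_\emptyset)$ is a sum of $n$ independent copies of $\iota_T=\log\{p(Y\mid x_T)/p(Y)\}$, which has mean $J(T)$. We have $\mathbb Ee^{-\iota_T}\le1$. Jensen's inequality for $x^{3/2}$, applied under the product of the marginal laws, gives

$$\mathbb Ee^{\iota_T/2}\le\mathbb Ee^{\iota_S/2}\le C\,\mathbb E\,p(Y)^{-1/2}.$$

The last step uses the boundedness of $p(Y\mid x_S)$. For a binary response the final expectation is at most $\sqrt2$. In the linear model it equals $\int\sqrt{p(y)}\,dy$, which is at most $C(1+\mathbb EY^2)^{1/2}$ by Cauchy–Schwarz.

So the $\iota_T$ are uniformly subexponential. Bernstein's inequality and a union bound show that the left side of (A.2) is $O_P(\sqrt{nk}+k)=o_P(kL)$. ∎

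*Proof of Corollary 2.7.* Here $J(T)$ is the differential entropy of $Y$ minus that of $Y-\sum_{j\in T}x_j^{\mathsf T}\beta_j$. Take any sequence of sets $T$, and a subsequence along which $\sigma$ and $\theta(T)$ converge. By Lyapunov's theorem, both variables converge after centering to normal variables.

Because of the Gaussian noise, their densities are bounded and converge pointwise. The bounds $|p\log p|\le C\sqrt p$ and $\int_{|y|>R}\sqrt p\,dy\le CR^{-1/2}$ then imply convergence of the entropies. Hence $J(T)=-\frac12\log(1-\theta(T))+o(1)$ uniformly in $T$. Since $n=O(kL)$, Lemma A.2 applies to the supermodular function $-\frac n2\log(1-\theta(T))$. ∎

## Appendix C. Gaussian groups of arbitrary sizes

We prove Theorem 2.8 by applying Lemma A.2 to

$$I_n(T)=\max_{u\ge n}\Big\{\sum_{j\in T}\varphi_{l_j}(u\theta_j)-\varphi_n(u-n)\Big\}.\tag{C.1}$$

Exchanging the maxima over $T$ and $u$ shows that the set in Theorem 2.8 maximizes $I_n(T)-L(T)$.

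### C.1 Properties of $I_n$

Replace the indicator of $T$ in (C.1) by weights $t_j\in[0,1]$. The derivative in $u$ is $(n-N_t(u))/(2u)$, where

$$N_t(u)=u\Big(1-\sum_jt_j\theta_j\Big)+\sum_jt_j\frac{l_ju\theta_j}{l_j+u\theta_j}.$$

This function is concave in $u$, vanishes at zero and has slope in $[\sigma^2,1]$. It decreases in each $t_j$. Hence the maximizer $u_n(t)$ is the unique solution of $N_t(u)=n$. It increases in $t$, and $u_n(t)/n$ is nondecreasing in $n$.

By the envelope theorem, $\partial I_n/\partial t_j=\varphi_{l_j}(u_n(t)\theta_j)$. This increases in $t$, which proves supermodularity. Since $\varphi_l(x)/x$ increases, the derivative divided by $n$ is nondecreasing in $n$. Only (A.2) remains to be checked.

### C.2 The log-determinant

Put $W=\sum_{j\in T}(\theta_j/l_j)X_jX_j^{\mathsf T}$ and $\Sigma_T=(1-\theta(T))\mathbf I_n+W$. The next formula is classical when the dimensions are proportional [21]. We need it uniformly in the group sizes.

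**Lemma C.1.** $\max_{T\subset S}|\log\det\Sigma_T+2I_n(T)|=O_P(\sqrt n+\sqrt k)$.

*Proof.* Write $W=\sum_id_ig_ig_i^{\mathsf T}$, where the $g_i$ are the columns of $X_T$ and $\sum_id_i=\theta(T)\le1$. For $s\in[0,1]$ let

$$\Sigma(s)=(1-s\theta(T))\mathbf I_n+sW,\qquad B=\Sigma(s)^{-1},\qquad\bar u=\mathbb E\operatorname{tr}B.$$

Let $B_i$ be the inverse with the $i$th term of $W$ removed. All these inverses have norm at most $\sigma^{-2}$.

Replacing a row of $X_T$ changes $B$ by a matrix of rank at most two. The Efron–Stein inequality therefore gives $\operatorname{Var}(\operatorname{tr}B)=O(n)$. Also $|\operatorname{tr}B_i-\operatorname{tr}B|\le\sigma^{-2}$, and $g_i^{\mathsf T}B_ig_i$ has conditional variance $O(n)$ given $B_i$. Thus $\mathbb E|g_i^{\mathsf T}B_ig_i-\bar u|=O(\sqrt n)$. The Sherman–Morrison formula yields

$$\mathbb E\operatorname{tr}(BW)=\sum_id_i\,\mathbb E\frac{g_i^{\mathsf T}B_ig_i}{1+sd_ig_i^{\mathsf T}B_ig_i}=\sum_{j\in T}\frac{l_j\bar u\theta_j}{l_j+s\bar u\theta_j}+O(\sqrt n).\tag{C.2}$$

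Let $I(s)$ and $u(s)$ be the value and the maximizer of (C.1) for the effects $s\theta_j$. By (C.2) and $\operatorname{tr}(B\Sigma(s))=n$, the number $\bar u$ solves the equation for $u(s)$ up to $O(\sqrt n)$. That equation has slope at least $\sigma^2$, so $\bar u=u(s)+O(\sqrt n)$. Hence

$$\frac d{ds}\mathbb E\log\det\Sigma(s)=\mathbb E\operatorname{tr}(BW)-\theta(T)\bar u=-\sum_{j\in T}\frac{s\,(u(s)\theta_j)^2}{l_j+su(s)\theta_j}+O(\sqrt n)=-2I'(s)+O(\sqrt n).$$

Integration gives $\mathbb E\log\det\Sigma_T=-2I_n(T)+O(\sqrt n)$.

With $D=\operatorname{diag}(d_i)$, the gradient of $\log\det\Sigma_T$ in $X_T$ is $2\Sigma_T^{-1}X_TD$. Since $\|\Sigma_T^{-1}X_TD^{1/2}\|\le1/(2\sigma)$, its Frobenius norm is at most $1/\sigma$. Gaussian concentration and a union bound finish the proof. ∎

### C.3 Comparison with Gaussian coefficients

Let $\widetilde p_T$ be the $\mathcal N(0,\Sigma_T)$ density at $y$. It is obtained from $p_T$ by multiplying each $\beta_j$, $j\in T$, by an independent $R_j\sim\chi_{l_j}/\sqrt{l_j}$.

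Put $\delta_j=1/(L\sqrt{l_j})$. By Stirling's formula, for $L\ge2$ the density of $R_j$ is at least $c\sqrt{l_j}$ on $[1-\delta_j,1+\delta_j]$. Its law thus dominates $c/L$ times the uniform law on that interval. Jensen's inequality under these uniform laws, in which the linear terms have mean zero, gives for every $y$

$$\widetilde p_T\ge(c/L)^k\exp\Big(-\frac1{6\sigma^2}\sum_{j\in T}\delta_j^2\theta_j\|X_j\|_F^2\Big)\,p_T.$$

For $T=S$ the sum has mean at most $n/L^2=o(k)$. With high probability it is therefore at most $k$ for all $T$. Whenever the sum for $T$ is at most $k$, we have $p_T\le e^{Ck\log L}\widetilde p_T$.

Under $\widetilde p_T$, the variable $y^{\mathsf T}\Sigma_T^{-1}y$ is $\chi_n^2$. By (A), for each fixed $\delta\in(0,1)$,

$$2^ke^{Ck\log L}\,P\big(|\chi_n^2-n|>\delta kL\big)\le2^{k+1}\exp\big(Ck\log L-c\delta^2kL^{\delta_0}\big)\to0.$$

So under the true model $y^{\mathsf T}\Sigma_T^{-1}y=n+o_P(kL)$, uniformly in $T$. By Lemma C.1,

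$$\log\widetilde p_T=-\tfrac n2\log(2\pi e)+I_n(T)+o_P(kL).$$

Finally, Markov's inequality and a union bound give $\widetilde p_T\le e^{2k}p_T$ for all $T$ with high probability. This proves (A.2) and Theorem 2.8. ∎

## Appendix D. Analysis of the fast procedure

### D.1 Validity and comparison of thresholds

For an irrelevant group $i$, the residual used in $p_{it}$ is independent of $X_i$. So $p_{it}$ is conditionally uniform or equal to one. The function $2/\{p(2-\log p)^2\}$ decreases on $(0,1]$ and has integral one, whence $\mathbb E\mathcal E_i\le1$. Every selected group has $1/Rg\le q\mathcal E_i/m$. Summing over the irrelevant groups gives $gFDR\le q$.

Let $N_0(u)=u\sigma^2+\sum_jlu\theta_j/(l+u\theta_j)$. This function increases, and $N_0\le N\le(1+a/l)N_0$. The left derivative of $\Psi_{n'}$ is $(n'-N(u))/(2u)$, and $N(n')\le n'$. Hence $N(u_{n'})\le n'$. If $j\in A(n')$ and $u\le a/\theta_j$, then $u<u_{n'}$ and

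$$N(u)\le(1+a/l)N_0(u_{n'})\le(1+a/l)n'.$$

This proves the inclusion in Theorem 2.9.

Since $n_j\ge\sigma^2a/\theta_j$, we have $|A^{\rm fast}(n)|\le n/(\sigma^2a)$. The claim about power is thus trivial when $n=o(ka)$. Passing to subsequences, we assume from now on that $n\ge cka$. By (2.5) and (A), $k\sqrt l=o(n)$, $a_0\to\infty$, and eventually $a_0\le a$.

### D.2 The residuals

We use the conditioning method of [8, 5]. For single predictors with sublinear sparsity, see [20].

**Lemma D.1.** *Fix $t\ge2$. Run step 1 of Procedure 2 in model (1.1) with standard Gaussian groups of size $l$. Suppose that there are between $t+1$ and $m$ groups, at most $k$ of them relevant, and that $\sigma^2+\theta(S)=1$ and $\sigma\ge c$. Put $z'=y-X\beta$ and $\tau_s=\|r^s\|/\sqrt n$. Then $\langle z',r^s\rangle=n\sigma^2+o_P(n)$ for $s\le t$. For $s<t$, with $M_j=n\theta_j/\tau_s^2$,*

$$\tau_{s+1}^2\le1-\sum_{j:\,M_j>a+2(l+a)/t}\frac{\theta_jM_j}{l+M_j}+o_P(1).\tag{D.1}$$

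*Proof.* Put $d^s=\beta-b^s$. Apply the Gram–Schmidt process to $d^0,\dots,d^t$ and to $r^0,\dots,r^t$. This gives matrices $E=(e_s)$ and $E'=(e'_s)$ with orthonormal columns. At a degenerate step, choose a new orthogonal unit vector by a fixed rule.

Reveal $z',Xe_0,X^{\mathsf T}e'_0,Xe_1,\dots$ in this order. At each step the unrevealed block of $X$ is standard Gaussian and independent of the past. So there are standard Gaussian vectors $h_s,g_s$, each independent of everything before it, such that

$$Xe_s=h_s+\sum_{j<s}e'_j\big(\langle g_j,e_s\rangle-\langle h_s,e'_j\rangle\big),\qquad X^{\mathsf T}e'_s=g_s+\sum_{j\le s}e_j\big(\langle h_j,e'_s\rangle-\langle g_s,e_j\rangle\big).$$

The products $\langle h_s,e'_j\rangle$ for $j<s$ and $\langle g_s,e_j\rangle$ for $j\le s$ are standard normal. With $H=(h_s)$ and $G=(g_s)$, we obtain

$$Xd^s=HE^{\mathsf T}d^s+E'G^{\mathsf T}d^s+O_P(\|d^s\|),\qquad X^{\mathsf T}r^s=GE'^{\mathsf T}r^s+EH^{\mathsf T}r^s+O_P(\|r^s\|).\tag{D.2}$$

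Vector errors are measured in Euclidean norm. We prove by induction that

$$\|d^s\|=O_P(1),\qquad r^s=z'+HE^{\mathsf T}d^s+o_P(\sqrt n).\tag{D.3}$$

This holds for $s=0$, since $G^{\mathsf T}\beta=O_P(1)$.

Assume (D.3). The Gram matrix of $(z',H)/\sqrt n$ is $\operatorname{diag}(\sigma^2,1,\dots,1)+o_P(1)$. This gives the first assertion and $\tau_s^2=\sigma^2+\|d^s\|^2+o_P(1)$. With (D.2), it also gives

$$\zeta=\bar\beta+G\xi+\rho,\qquad\bar\beta=\sqrt n\,\beta/\tau_s,\qquad\xi=E'^{\mathsf T}r^s/\|r^s\|,\qquad\|\rho\|^2=o_P(n),$$

where $\|\xi\|=1$.

*The active groups.* Call group $i$ active if $\omega_i>0$. Let $G_i$ be its $l\times(t+1)$ block of $G$, and put $\ell=l+a_0$. For $x>0$,

$$P\big(\chi_l^2>(1+x)\ell\big)\le e^{-\varphi_l(a_0+x\ell)}\le\frac nm\exp\Big(-\frac\ell2\{x-\log(1+x)\}\Big).$$

Apply this on a fixed, sufficiently fine net of the unit sphere in $\mathbb R^{t+1}$, and integrate the tail. The groups with $\|G_i\|^2>(1+\frac1{2t})\ell$ then satisfy $\sum_i\|G_i\|^2=o_P(n)$. Every other active group has $\|\bar\beta_i\|^2+\|\rho_i\|^2\ge c_t\ell$ for some $c_t>0$.

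Let $D_0$ be the set of active irrelevant groups. Let $D_1$ be the set of relevant groups that are active or appear in (D.1). It follows that

$$\sum_{D_0}(\ell+\|G_i\|^2)=o_P(n),\qquad\sum_{D_1}(\ell+\|G_i\|^2)=O_P(n).\tag{D.4}$$

Taking expectations also gives

$$\sum_S\|G_j^{\mathsf T}G_j-l\mathbf I\|=O_P(k\sqrt l)=o_P(n),\qquad\sum_S\|G_j^{\mathsf T}\beta_j\|=O_P(\sqrt k)=o_P(\sqrt n).\tag{D.5}$$

*The estimation error.* We have $n\|d^{s+1}\|^2/\tau_s^2=\sum_i\|\bar\beta_i-\omega_i\zeta_i\|^2$. By (D.4), the irrelevant groups contribute $o_P(n)$. For $j\in D_1$ put

$$\epsilon_j=\big|\|\zeta_j-\bar\beta_j\|^2-l\big|+2\big|\langle\bar\beta_j,\zeta_j-\bar\beta_j\rangle\big|.$$

Then $\big|\|\zeta_j\|^2-l-M_j\big|\le\epsilon_j$. By (D.4), (D.5) and Cauchy–Schwarz, $\sum_{D_1}\epsilon_j=o_P(n)$. An active relevant group contributes at most

$$(1-\omega_j)^2M_j+\omega_j^2l+\epsilon_j=\frac{lM_j}{l+M_j}+(l+M_j)\Big(\frac l{l+M_j}-\frac l{\|\zeta_j\|^2}\Big)^2+\epsilon_j\le\frac{lM_j}{l+M_j}+2\epsilon_j.$$

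An inactive relevant group contributes $M_j$. If it appears in (D.1), then $\epsilon_j\ge l+M_j-(1+1/t)\ell\ge M_j/(t+2)$, so all such groups together contribute $o_P(n)$. Therefore

$$\|d^{s+1}\|^2\le\theta(S)-\sum_{j:\,M_j>a+2(l+a)/t}\frac{\theta_jM_j}{l+M_j}+o_P(1).\tag{D.6}$$

*The next residual.* By (D.4) and (D.5), $\sum_i\omega_iG_i^{\mathsf T}\zeta_i=l(\sum_i\omega_i)\xi+o_P(n)$. Hence

$$E'G^{\mathsf T}d^{s+1}=-\frac ln\Big(\sum_i\omega_i\Big)r^s+o_P(\sqrt n).$$

This cancels the last term in the definition of $r^{s+1}$. With (D.2) and (D.6), it proves (D.3) for $s+1$, and then (D.1). ∎

### D.3 Power

Fix $j\in A^{\rm fast}((1-\varepsilon)n)$ and a large constant $t$. Except with probability $t^{-1/2}$, the other groups in the fold of $j$ have total effect at most $t^{-1/2}$. With high probability, more than $t$ groups lie outside this fold. Condition on such an assignment and apply Lemma D.1, with the whole fold absorbed into the noise $z'$. Write $\sigma'^2$ for the new noise variance.

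Put $\tau_*^2=n\theta_j/a\ge\sigma^2$ and

$$u=\min\Big\{\frac n{(1+\varepsilon/2)\tau_s^2},\ \frac a{\theta_j}\Big\}.$$

Then $N(u)\le(1-\varepsilon)n$. A group $i$ with $u\theta_i>a$ differs from $j$ and has $M_i>(1+\varepsilon/2)a$. If it also has $M_i\le a+2(l+a)/t$, then $M_i/(l+M_i)\le6/(\varepsilon t)$. With $\eta_t=6/(\varepsilon t)+t^{-1/2}$, (D.1) therefore gives

$$\tau_{s+1}^2\le\frac{N(u)}u+\eta_t+o_P(1)\le\max\big\{(1-\tfrac\varepsilon2)\tau_s^2,\ (1-\varepsilon)\tau_*^2\big\}+\eta_t+o_P(1).$$

Since $\tau_0^2=1+o_P(1)$, iteration yields

$$\tau_t^2\le\max\big\{(1-\tfrac\varepsilon2)^t,\ (1-\varepsilon)\tau_*^2\big\}+2\eta_t/\varepsilon+o_P(1).$$

For all large fixed $t$, this is at most $(1-\varepsilon/2)\tau_*^2$ with high probability.

Condition on $z'$ and on the groups outside the fold. The vector $X_j\beta_j/\sqrt{\theta_j}$ is Gaussian with mean $\sqrt{\theta_j}\,z'/\sigma'^2$ and covariance at most $\mathbf I_n$. The other $l-1$ directions of $X_j$ are independent and standard Gaussian. So the test statistic has the form $(b+g)^2+\chi^2_{l-1}$, where $g$ is centered normal with variance at most one and

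$$b^2=\frac{\theta_j\langle z',r^t\rangle^2}{\sigma'^4\|r^t\|^2}=(1+o_P(1))\frac{n\theta_j}{\tau_t^2}.$$

With high probability $b^2\ge(1+\varepsilon/2)a$. Since $a/\sqrt l\to\infty$, the statistic exceeds $l+(1+\varepsilon/4)a$ with high probability. The Chernoff bound and the convexity of $\varphi_l$ then give $p_{jt}\le e^{-(1+\varepsilon/4)L}$.

As $m/k=e^L$ and $t$ was arbitrarily large, $P(\mathcal E_j<m/(q\delta k))\to0$ for every fixed $\delta>0$. The argument applies to any sequence of indices $j$, so the convergence is uniform. Hence all but $o_P(k)$ groups of $A^{\rm fast}((1-\varepsilon)n)$ have $\mathcal E_j\ge m/(q\delta k)$. If there are at least $\delta k$ such groups, all of them are selected. In either case at most $\delta k+o_P(k)$ groups are missed. Since $\delta$ is arbitrary, Theorem 2.9 follows. ∎
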